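# Exact bandwidth conditions for empirical likelihood on reconstituted responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonlinear model with responses missing at random, Ciuperca (2010) reconstitutes the responses with a kernel estimator of the selection probability $\pi$, and obtains Wilks' theorem for the mean response and for the regression parameter. We determine the bandwidths $h$ for which these results hold when $\pi$ is only positive almost everywhere. We assume a regular model, a covariate density bounded above and below on a cube of $\mathbb R^p$, errors with conditional variances bounded below and uniformly integrable squares, and $h\to0$, $nh^p\to\infty$. The two Wilks theorems then hold for every measurable $\pi$ if and only if $nh^{2p}=O(1)$, which is the opposite of the condition imposed in that paper. For the mean response we give a necessary and sufficient condition in every Hölder class. In particular, for $h=n^{-a}$ with $0<a<1/p$, Wilks' theorem holds for all $\pi$ infinitely differentiable on $\mathbb R^p$ unless $a=1/(p+2j)$ for an integer $j>p/2$. At each of these classical bandwidths it fails for some such $\pi$, even with Gaussian errors.

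*Keywords:* empirical likelihood; response missing at random; nonlinear model; weak overlap; bandwidth.

## 1. Introduction

A convenient way to handle missing responses is to complete the data and then analyse them as if nothing were missing. With the empirical likelihood (EL) method of Owen (1990), ordinary imputation destroys the $\chi^2$ limit (Wang and Rao, 2002; Wang and Chen, 2009). Xue (2009) restores it in the linear model by weighting the observed residuals with the inverse of a kernel estimator of the selection probability $\pi$. Ciuperca (2010) extends this construction to nonlinear models, and Salloum (2014) to models with two phases.

Ciuperca (2010) asks that $\pi$ be positive and that the bandwidth satisfy, among other conditions, $nh^{2p}\to\infty$, where $p$ is the dimension of the kernel. Smoothness of $\pi$ is also used. We ask how far these conditions can be changed, in particular when $\pi$ approaches zero.

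Small selection probabilities have been studied for other procedures. Khan and Tamer (2010) show that they can make the efficiency bound infinite. For weights with regularly varying tails, Ma and Wang (2020) obtain Gaussian or non-Gaussian limits according to the amount of trimming, and Heiler and Kazak (2021) obtain stable limits for doubly robust estimators. Dorn (2025) proves asymptotic normality after thresholding, under a polynomial tail bound and rate conditions on the nuisance estimators. To our knowledge, no necessary and sufficient bandwidth condition is known for kernel weights.

In this paper we obtain such conditions with no assumption on the tail of $1/\pi$. We work under assumptions (A1)–(A5) below. For the covariate and the errors they are stronger than those of Ciuperca (2010): the density is bounded above and below on a cube, and the conditional error laws satisfy uniform second moment conditions. There are three findings.

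1. Both Wilks theorems hold for every measurable $\pi$, positive almost everywhere, exactly when $nh^{2p}=O(1)$.
2. For the mean response, Hölder smoothness of order $s$ helps only if $s\ge p$. For $s>p$ the admissible bandwidths extend up to $n^{-1/(p+s)}$, except for the isolated orders $n^{-1/(p+m)}$ with $m$ even and $p<m<s$.
3. For the regression parameter there is a smooth model in which no smoothness of $\pi$ helps. If $nh^{2p}$ is unbounded, its coverage can be asymptotically at most $1/2$ along a subsequence, at every nominal level.

For example, take one covariate and the mean response. The bandwidths $n^{-1/4}$ and $n^{-1/6}$ are valid for all smooth $\pi$, while $n^{-1/3}$, $n^{-1/5}$ and $n^{-1/7}$ are not. All limits are for a fixed $\pi$, as in Ciuperca (2010); uniformity in $\pi$ is not claimed.

Several tools are borrowed. The leverage criterion goes back to Huber (1973) and is used under limited overlap by Armstrong and Kolesár (2021). The consistency argument for the kernel estimator is in the manner of Devroye and Wagner (1980). The products used to bound EL from below are familiar from betting methods (Waudby-Smith and Ramdas, 2024). Our exceptional bandwidths play a role similar to the moderate trimming regime of Ma and Wang (2020).

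Section 2 gives the model and the assumptions, and Section 3 the results. Section 4 treats polynomial bandwidths. Section 5 applies the results to the conditions of Ciuperca (2010). The proofs are in Section 6.

## 2. Notations and model

Consider independent copies of $(X,\varepsilon,\delta)$ and the model
$$Y_i=f(X_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in\Upsilon\subset\mathbb R^p$ and $\beta^0\in\Gamma\subset\mathbb R^d$. The response $Y_i$ is observed when $\delta_i=1$, and $i$ is then a *complete case*. We suppose that $\mathbb P[\delta=1\mid X,Y]=\pi(X)$. Put $\theta^0=\mathbb E[Y]$ and $\sigma^2(x)=\mathbb E[\varepsilon^2\mid X=x]$. Let $\dot f(x)$ be the gradient of $f(x,\cdot)$ at $\beta^0$.

For a kernel $K$ and a deterministic bandwidth $h=h_n$, let
$$\hat\pi(x)=\frac{\sum_{j=1}^n\delta_jK((X_j-x)/h)}{\max\{1,\sum_{j=1}^nK((X_j-x)/h)\}},\qquad w_i=\frac{\delta_i}{\hat\pi(X_i)},\qquad k=nh^p,$$
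with $w_i=0$ if $\delta_i=0$. Note that $w_i\ge\delta_i$. We make the following assumptions.

**(A1)** $\mathbb E[\varepsilon\mid X]=0$, $\inf_x\sigma^2(x)>0$, and $\sup_x\mathbb E[\varepsilon^2 1_{|\varepsilon|>T}\mid X=x]\to0$ as $T\to\infty$.

**(A2)** $\Upsilon=[-1,1]^p$, and $X$ has a density on $\Upsilon$ that is bounded and bounded away from zero.

**(A3)** $\Gamma$ is compact, $\beta^0$ is an interior point, and $f$ is continuous and identifiable. Its first two derivatives in $\beta$ are continuous in $(x,\beta)$ for $\beta$ near $\beta^0$. The matrix $\mathbb E[\dot f(X)\dot f(X)^\top]$ is positive definite.

**(A4)** $K$ is measurable and $C_11_{\|u\|\le\rho}\le K(u)\le C_21_{\|u\|\le1}$, with $C_1,C_2>0$ and $0<\rho\le1$.

**(A5)** $h\to0$ and $k\to\infty$.

Assumption (A1) holds for any centred error with finite positive variance that is independent of $X$. Up to a rescaling of $h$, (A4) covers the kernels allowed by Ciuperca (2010), and also the Epanechnikov kernel.

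Let $\Pi_0$ be the class of measurable $\pi:\mathbb R^p\to[0,1]$ that are positive almost everywhere on $\Upsilon$. For $0<s<\infty$ put $\ell=\lceil s\rceil-1$. Let $\Pi_s$ consist of the $\pi\in\Pi_0$ with bounded derivatives up to order $\ell$, those of order $\ell$ being Hölder of exponent $s-\ell$. Put $\Pi_\infty=\bigcap_s\Pi_s$. Smoothness and nonnegativity are required on all of $\mathbb R^p$. Thus a member of $\Pi_\infty$ has no zero of odd order, even on the boundary of $\Upsilon$.

Let $\hat\beta$ be the least squares estimator on the complete cases. Under (A1)–(A3), for every $\pi\in\Pi_0$, it is standard (see Ciuperca, 2010, Theorem 3.2(i)) that
$$\sqrt n(\hat\beta-\beta^0)\xrightarrow{\mathcal L}\mathcal N_d(0,\mathbf A^{-1}\mathbf B\mathbf A^{-1}),\qquad \mathbf A=\mathbb E[\pi\dot f\dot f^\top],\quad \mathbf B=\mathbb E[\pi\sigma^2\dot f\dot f^\top].\tag{1}$$
The reconstituted responses are
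$$Y_{n,i}=w_iY_i+(1-w_i)f(X_i,\hat\beta).$$

For $z_1,\dots,z_n\in\mathbb R^r$, the EL statistic is
$$l=-2\sup\Big\{\sum_i\log(nq_i):\ q_i>0,\ \sum_iq_i=1,\ \sum_iq_iz_i=0\Big\},$$
with $l=\infty$ if the set is empty. We study two statistics, and attach a function $b$ to each:

- $l_{n,Y}(\theta^0)$, for which $z_i=Y_{n,i}-\theta^0$, $r=1$ and $b=1$;
- $\hat l_n(\beta^0)$, for which $z_i=[Y_{n,i}-f(X_i,\beta^0)]\dot f(X_i)$, $r=d$ and $b=\dot f$.

We say that $l$ *undercovers* if
$$\sup_{x>0}\ \limsup_{n\to\infty}\frac{\mathbb P[l>x]}{\mathbb P[\chi^2(r)>x]}=\infty.$$
Wilks' theorem then fails. Moreover, at suitably high levels and along a subsequence, the probability of missing the true value exceeds the nominal one by any prescribed factor.

## 3. Asymptotic properties

The first lemma describes the weights without any smoothness of $\pi$. For a ball $U$, let $2U$ be the concentric ball of twice the radius.

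**Lemma 3.1.** *Assume (A2), (A4), (A5). Let $\pi\in\Pi_0$ and let $U$ be a ball.*

*(i) $n^{-1}\sum_i|w_i-\delta_i/\pi(X_i)|\to0$ in probability.*

*(ii) If $\int_{2U\cap\Upsilon}1/\pi<\infty$, then $w_1^21_{X_1\in U}$ is uniformly integrable in $n$, and $\max_{X_i\in U}w_i=o_{\mathbb P}(\sqrt n)$.*

*(iii) If $\int_{2U\cap\Upsilon}1/\pi=\infty$, then $n^{-1}\sum_{X_i\in2U}w_i^2\to\infty$ in probability.*

Write $b_i=b(X_i)$, $S_n=\sum_iw_i^2b_ib_i^\top$ and $\Lambda_n=\max_iw_i^2b_i^\top S_n^{-1}b_i$.

**Lemma 3.2.** *Assume (A1)–(A5) and let $\pi\in\Pi_0$. For either statistic, if $\Lambda_n\to0$ in probability, then $l\xrightarrow{\mathcal L}\chi^2(r)$.*

**Theorem 3.1.** *Assume (A1)–(A5) and let $\pi\in\Pi_0$. If $\mathbb E[1/\pi(X)]<\infty$, or if $nh^{2p}=O(1)$, then*
$$l_{n,Y}(\theta^0)\xrightarrow{\mathcal L}\chi^2(1),\qquad \hat l_n(\beta^0)\xrightarrow{\mathcal L}\chi^2(d).$$

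In the other direction, the $\chi^2$ limit is lost when a few isolated complete cases carry a fixed share of the variance. Let $e$ be a fixed unit vector of $\mathbb R^p$.

**Lemma 3.3.** *Assume (A1)–(A5). Let $\pi\in\Pi_0$, and let $x_0$ be an interior point of $\Upsilon$ with $b(x_0)\ne0$. Suppose that along a subsequence $nh^{2p}\to\infty$ and, for constants $c,C>0$,*
$$c\le k\pi\le C\ \text{ on the ball } B(x_0+5he,2h),\qquad \int_\Upsilon\frac{dx}{1+k\pi(x)}\le Ch^p.\tag{2}$$
*Then the corresponding statistic undercovers.*

For $0\le s\le\infty$, define the bandwidth condition $(B_s)$ as follows.

- If $s<p$: $\ nh^{2p}=O(1)$.
- If $s=p$: $\ nh^{2p}=o(\log n)$.
- If $s>p$: $\ nh^{p+s}\to0$, and for every even integer $m$ with $p<m<s$, the sequence $nh^{p+m}$ has no limit point in $(0,\infty)$.

When $s=\infty$, the requirement $nh^{p+s}\to0$ means that $nh^t\to0$ for some finite $t$. The following theorem is our main result.

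**Theorem 3.2.** *Assume (A1)–(A5) and let $0\le s\le\infty$. Then $l_{n,Y}(\theta^0)\xrightarrow{\mathcal L}\chi^2(1)$ for every $\pi\in\Pi_s$ if and only if $(B_s)$ holds. If $(B_s)$ fails, there is a $\pi\in\Pi_s$, with exactly one zero in $\Upsilon$, for which both $l_{n,Y}(\theta^0)$ and $\hat l_n(\beta^0)$ undercover.*

The regression function, the kernel and the law of $(X,\varepsilon)$ are fixed in this theorem, and only $\pi$ varies. Hence $(B_s)$ cannot be relaxed by taking, for instance, a linear model with Gaussian errors.

**Theorem 3.3.** *(i) Assume (A1)–(A5) and let $s<p$. Then $\hat l_n(\beta^0)\xrightarrow{\mathcal L}\chi^2(d)$ for every $\pi\in\Pi_s$ if and only if $nh^{2p}=O(1)$.*

*(ii) There is an infinitely differentiable function $\phi$ with the following property. Take $f(x,\beta)=\beta\phi(x)$ and standard normal errors independent of $X$, and assume (A2)–(A5). If $nh^{2p}$ is unbounded, there is a $\pi\in\Pi_\infty$ such that*
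$$\liminf_{n\to\infty}\mathbb P[\hat l_n(\beta^0)\le x]\le\tfrac12\qquad\text{for every }x>0.$$

For $\hat l_n(\beta^0)$ in a general given model with $s\ge p$, we thus know that $nh^{2p}=O(1)$ is sufficient and that $(B_s)$ is necessary. We do not determine the exact condition in that case.

Finally, the requirement $k\to\infty$ in (A5) cannot be removed.

**Proposition 3.1.** *Assume (A1)–(A4), $h\to0$ and $\liminf k<\infty$. Let $\pi$ equal a constant $\tau$. Then, for every $x>0$,*
$$\lim_{\tau\to0}\ \liminf_{n\to\infty}\mathbb P[\hat l_n(\beta^0)\le x]=0.$$
*The same holds for $l_{n,Y}(\theta^0)$ if $\mathbb E[\dot f(X)]\neq0$.*

## 4. Special case of polynomial bandwidths

Substituting a power of $n$ in $(B_s)$ gives the following.

**Corollary 4.1.** *Assume (A1)–(A4), and let $h=cn^{-1/(p+\gamma)}$ with $c,\gamma>0$. Then $l_{n,Y}(\theta^0)\xrightarrow{\mathcal L}\chi^2(1)$ for every $\pi\in\Pi_s$ if and only if either $\gamma\le p$, or $\gamma<s$ and $\gamma$ is not an even integer.*

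For $s=\infty$, the excluded orders are $n^{-1/(p+2j)}$ with integer $j>p/2$. These are the usual optimal orders for estimating a function with $j$ derivatives. In particular, the common choice $h=cn^{-1/(p+4)}$ is valid for all measurable $\pi$ when $p\ge4$, and fails for some $\pi\in\Pi_\infty$ when $p\le3$.

To see why the exceptions are isolated, suppose that $\pi(x)$ behaves like $\|x\|^m$ with $m>p$. A window at the origin contains about $nh^{p+m}$ complete cases. If this number tends to infinity, many observations share the largest weights. If it tends to zero, there are many windows with a single complete case, and the largest weights are shared again. A few observations matter only in the intermediate case. For smooth nonnegative $\pi$, the order $m$ has to be even.

**Remark 1.** Under (A1)–(A5), replacing $w_i$ by $\min(w_i,\sqrt n)$ gives both $\chi^2$ limits for every $\pi\in\Pi_0$, with no further bandwidth condition. Indeed, the capped weights still satisfy Lemma 3.1 and are at least $\delta_i$. The proof of Theorem 3.1 uses $nh^{2p}=O(1)$ only to bound the largest weight by $C\sqrt n$.

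## 5. An application

Condition (H5) of Ciuperca (2010) implies $nh^{2p}\to\infty$. Its condition (H7) asks for bounded derivatives, almost everywhere, up to order $s=\max(2,p-1)$. We write $p$ for the dimension of the kernel, which is denoted by $d$ there.

If $p\ge3$, then $s<p$. Under (A1)–(A4), Theorem 3.2 shows that *every* bandwidth allowed by (H5) fails for some $\pi$ satisfying (H7). If $p=2$, validity on $\Pi_2$ requires $nh^4=o(\log n)$. If $p=1$, it requires $nh^3\to0$.

The simulations of that paper use $p=1$ and $h=n^{-1/7}$, which is an exceptional order. Take $X$ uniform on $[-1,1]$ and $\pi(x)=x^6/2$ there. By Lemma 3.3, $l_{n,Y}(\theta^0)$ undercovers with this bandwidth. By Corollary 4.1, it is asymptotically $\chi^2(1)$ with $h=n^{-1/6}$ and with $h=n^{-1/8}$. The selection probabilities simulated in that paper are at least $0.8$, so they do not probe this situation.

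Our counterexamples vanish at one point. Changing $\pi$ at that point does not change the law of the data, so they also meet the literal requirement that $\pi(x)>0$ for all $x$. That requirement therefore has to be strengthened. Under (A1)–(A5), Theorem 3.1 shows that $\mathbb E[1/\pi(X)]<\infty$ is enough, and that (H5) and (H7) can then be dropped.

## 6. Appendix: proofs

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We write "w.h.p." for "with probability tending to one".

**Preliminaries.** The arithmetic–geometric mean inequality, applied to the numbers $nq_i(1+\lambda^\top z_i)$, gives
$$e^{l/2}\ge\prod_i(1+\lambda^\top z_i)_+\qquad\text{for every }\lambda\in\mathbb R^r.\tag{3}$$
The statistic $l$ is unchanged by an invertible linear map $z_i\mapsto u_i$. We use the expansion of Owen (1990) in the following form (see also Hjort, McKeague and Van Keilegom, 2009). If
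$$\sum_iu_i\xrightarrow{\mathcal L}\mathcal N_r(0,I),\qquad \sum_iu_iu_i^\top\xrightarrow{\mathbb P}I,\qquad \max_i\|u_i\|\xrightarrow{\mathbb P}0,\tag{4}$$
then $l\xrightarrow{\mathcal L}\chi^2(r)$. Indeed, the concave dual criterion $\sum_i\log(1+\lambda^\top u_i)$ equals $\lambda^\top\sum_iu_i-\|\lambda\|^2/2+o_{\mathbb P}(1)$, uniformly on bounded sets.

Partition $\Upsilon$ into congruent cubes $Q$ of diameter between $\rho h/2$ and $\rho h$. Let $Q^*$ be the closed $h$-neighbourhood of $Q$, and let $\pi_Q$ be the Lebesgue average of $\pi$ on $Q$. Let $N(\cdot)$ count the sample points in a set and $L(\cdot)$ the complete cases. By (A4), a complete case with $X_i\in Q$ satisfies
$$c\,\frac{N(Q)}{L(Q^*)}\le w_i\le C\,\frac{N(Q^*)}{L(Q)}.\tag{5}$$

A binomial variable $Z$ with mean $a$ satisfies $\mathbb E(1+Z)^j\le C_j(1+a)^j$ for every integer $j$, positive or negative. By (5) and the Cauchy–Schwarz inequality, for $x\in Q$ and $j=1,2,4$,
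$$\mathbb E[w_1^j\mid X_1=x,\delta_1=1]\le C\Big(\frac{1+k}{1+k\pi_Q}\Big)^j\le \frac{C}{\pi_Q^{j}},\qquad \mathbb P[X_1\in Q,\delta_1=1]\le C|Q|\pi_Q.\tag{6}$$
The constants in (5) and (6) do not depend on $\pi$. Under (A5), inequality (6) and Jensen's inequality give
$$\mathbb E\sum_iw_i^2\le Cnk\int_\Upsilon\frac{dx}{1+k\pi(x)}.\tag{7}$$
Under (A5) there are at most $Cn$ cubes. Chernoff's bound then shows that w.h.p.
$$\max_iw_i\le C(k+\log n),\qquad\text{and}\qquad \min_QN(Q)\ge ck\ \text{ if }k\ge\sqrt n.\tag{8}$$

For both statistics we have
$$z_i=w_ib_i\varepsilon_i+g_i+R_i,\qquad R_i=(1-w_i)b_iD_i,\qquad D_i=f(X_i,\hat\beta)-f(X_i,\beta^0).\tag{9}$$
Here $g_i=f(X_i,\beta^0)-\theta^0$ for the mean and $g_i=0$ for the parameter. Let $\mathcal F_n$ be generated by $(X_i,\delta_i)_{i\le n}$. Given $\mathcal F_n$, the weights are fixed and the $\varepsilon_i$ are independent, each with its conditional law given $X_i$.

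**Proof of Lemma 3.1.** *(i)* Condition on $\delta_1=1$ and $X_1=x$, where $x$ is a Lebesgue point of $\pi$ with $\pi(x)>0$. Put $K_j=K((X_j-x)/h)$. Then $\sum_jK_j\ge ck$ w.h.p., and
$$\mathbb E\Big|\sum_jK_j(\delta_j-\pi(x))\Big|\le C+C\sqrt k+Cn\int_{B(x,h)}|\pi(y)-\pi(x)|\,dy=o(k).$$
Hence $w_1\to\delta_1/\pi(X_1)$ in probability. By (6) and Jensen's inequality,
$$\mathbb E[w_11_{w_1>T}]\le C\sum_Q|Q|\min\Big(1,\frac1{T\pi_Q}\Big)\le C\int_\Upsilon\frac{dx}{1+T\pi(x)}.$$
The last integral tends to zero as $T\to\infty$. So $w_1$ is uniformly integrable and converges in $L^1$. Claim (i) follows by exchangeability.

*(ii)* By (6),
$$\mathbb E[w_1^21_{w_1>T,\,X_1\in U}]\le C\sum_{Q\cap U\ne\emptyset}|Q|\min(\pi_Q^{-1},\,T^{-2}\pi_Q^{-3}).$$
For large $n$ these cubes lie in $2U$. The number $\pi_Q^{-1}$ is at most the average of $1/\pi$ on $Q$. These averages are conditional expectations of one integrable function, so they are uniformly integrable. The bound therefore tends to zero as $T\to\infty$, uniformly in large $n$. Taking $T=\eta\sqrt n$ and a union bound gives $\mathbb P[\max_{X_i\in U}w_i>\eta\sqrt n]\to0$ for every $\eta>0$.

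*(iii)* By (i), $n^{-1}\sum_{X_i\in2U}\min(w_i^2,T)$ converges in probability to $\mathbb E[1_{X\in2U}\min(\delta/\pi(X)^2,T)]$. This limit increases to infinity with $T$. ∎

By (1) and (A3), $D_i=\dot f(X_i)^\top(\hat\beta-\beta^0)+O_{\mathbb P}(n^{-1})$ uniformly in $i$. By Lemma 3.1(i), $n^{-1}\sum_iw_i\to1$ and $n^{-1}\sum_i(1-w_i)b_i\dot f(X_i)^\top\to0$ in probability. Hence, under (A1)–(A5),
$$\max_i|D_i|=O_{\mathbb P}(n^{-1/2}),\qquad \sum_i\|R_i\|=O_{\mathbb P}(\sqrt n),\qquad \sum_iR_i=o_{\mathbb P}(\sqrt n).\tag{10}$$
Also, $w_i\ge\delta_i$ implies that $S_n\succeq cnI$ w.h.p.

**Proof of Lemma 3.2.** Let $V_n=\sum_iw_i^2\sigma^2(X_i)b_ib_i^\top$ and $\xi_i=V_n^{-1/2}w_ib_i\varepsilon_i$. By (A1), $cS_n\preceq V_n\preceq CS_n$. For every $\eta>0$,
$$\sum_i\mathbb E\big[\|\xi_i\|^21_{\|\xi_i\|>\eta}\mid\mathcal F_n\big]\le C\sup_x\mathbb E\big[\varepsilon^21_{\varepsilon^2>T}\mid X=x\big]\Big|_{T=c\eta^2/\Lambda_n}\xrightarrow{\mathbb P}0.$$
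This is Lindeberg's condition, so the $\xi_i$ satisfy (4) conditionally on $\mathcal F_n$, in probability. By (10), $V_n^{-1/2}\sum_iR_i=o_{\mathbb P}(1)$, and
$$\sum_i\|V_n^{-1/2}R_i\|^2\le2\max_iD_i^2\sum_i(1+w_i^2)\|V_n^{-1/2}b_i\|^2=O_{\mathbb P}(n^{-1}).$$
For the parameter, this proves (4) with $u_i=V_n^{-1/2}z_i$.

For the mean, Lemma 3.1 with $U\supset\Upsilon$ shows that $V_n/n$ converges in probability to the constant $\mathbb E[\sigma^2/\pi]\in(0,\infty]$. The sum $n^{-1/2}\sum_ig_i$ is asymptotically normal. It is $\mathcal F_n$-measurable, hence asymptotically independent of $\sum_i\xi_i$. The $g_i$ are bounded, and $\sum_iw_i\varepsilon_ig_i=O_{\mathbb P}(V_n^{1/2})$. So (4) holds with $u_i=(V_n+n\mathbb Eg_1^2)^{-1/2}z_i$. ∎

**Proof of Theorem 3.1.** Fix $\eta>0$. Cover $\Upsilon$ by finitely many balls $U$ such that $b$ varies by at most $\eta$ on $2U\cap\Upsilon$. If $1/\pi$ is integrable on $2U\cap\Upsilon$, then Lemma 3.1(ii) and $S_n\succeq cnI$ give
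$$\max_{X_i\in U}w_i^2b_i^\top S_n^{-1}b_i=o_{\mathbb P}(1).$$
If $\mathbb E[1/\pi(X)]<\infty$, every ball is of this kind.

Suppose now that $nh^{2p}=O(1)$, that is, $k=O(\sqrt n)$. By (8), $\max_iw_i^2\le Cn$ w.h.p. For a ball of the other kind, put $M=\sum_{X_j\in2U}w_j^2$ and $\bar b=M^{-1}\sum_{X_j\in2U}w_j^2b_j$. Since $S_n\succeq M\bar b\bar b^\top$, we have $\bar b^\top S_n^{-1}\bar b\le1/M$. For $X_i\in U$ we have $\|b_i-\bar b\|\le\eta$, and so w.h.p.
$$\max_{X_i\in U}w_i^2b_i^\top S_n^{-1}b_i\le Cn/M+C\eta^2.$$
By Lemma 3.1(iii), $n/M\to0$ in probability. Since $\eta$ is arbitrary, $\Lambda_n\to0$ in probability, and Lemma 3.2 applies. ∎

**Proof of Lemma 3.3.** We work along the subsequence. Choose a unit vector $u$ with $u^\top b(x_0)>0$. Put $a_i=w_iu^\top b_i/k$ and $x_n=x_0+5he$.

By (2), the expected numbers of complete cases in $B(x_n,h)$ and in $B(x_n,2h)$ are bounded above and away from zero. So, with probability bounded away from zero, the first ball contains exactly $r+1$ complete cases and the second contains no other. By (A4) and (8), each of these cases has $w_i\ge ck$, outside an event of vanishing probability. By (2) and (7), $\mathbb E\sum_ia_i^2\le C$. Markov's inequality now gives $\eta>0$ and events $E_n\in\mathcal F_n$, with $\mathbb P[E_n]\ge\eta$ for large $n$, on which
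$$\sum_ia_i^2\le C\qquad\text{and}\qquad a_i\ge c\ \text{ for at least $r+1$ indices.}$$

Fix a large $\lambda>0$. Put $t_i=\lambda a_i\varepsilon_i$ and $G_n=\prod_i(1+t_i)_+$. Given $\mathcal F_n$, the factors are independent, and each has mean at least one. By (A1), $\mathbb E[\varepsilon_+\mid X]\ge c$. So on $E_n$ at least $r+1$ factors have mean at least $c\lambda$. Thus, on $E_n$,
$$\mathbb E[G_n\mid\mathcal F_n]\ge(c\lambda)^{r+1},\qquad \mathbb E[G_n^2\mid\mathcal F_n]\le\prod_i\big(1+\lambda^2a_i^2\sigma^2(X_i)\big)\le e^{H},$$
where $H=C\lambda^2$ and the constants do not depend on $\lambda$. Since $\min(G_n,e^H)\ge G_n-e^{-H}G_n^2$, we obtain
$$\mathbb E[\min(G_n,e^H)1_{E_n}]\ge\eta\big((c\lambda)^{r+1}-1\big).\tag{11}$$

We next compare $G_n$ with $e^{l/2}$. By (9), $\lambda u^\top z_i/k=t_i+y_i$ with $y_i=\lambda u^\top(g_i+R_i)/k$. By (10) and $k^2/n\to\infty$, both $\sum_iy_i$ and $\sum_iy_i^2$ tend to zero in probability. On $E_n$, the sums $\sum_it_i$ and $\sum_it_i^2$ are bounded in probability.

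If $G_n\ge1$, then $1+t_j\ge\exp(-\sum_{i\ne j}t_i)$ for every $j$. So $\max_j(1+t_j)^{-1}$ is bounded in probability on $E_n\cap\{G_n\ge1\}$. On that event,
$$\sum_i\log\Big(1+\frac{y_i}{1+t_i}\Big)=\sum_iy_i-\sum_i\frac{t_iy_i}{1+t_i}+O_{\mathbb P}\Big(\sum_iy_i^2\Big)=o_{\mathbb P}(1),$$
and (3) gives $e^{l/2}\ge G_n(1-o_{\mathbb P}(1))$. If $G_n<1$, then $e^{l/2}\ge G_n$ because $l\ge0$. By (11) and bounded convergence,
$$\liminf_n\mathbb E\min(e^{l/2},e^H)\ge\eta\big((c\lambda)^{r+1}-1\big).$$

If $l$ did not undercover, the reverse Fatou lemma would give
$$\limsup_n\mathbb E\min(e^{l/2},e^H)\le1+C\int_0^He^y\,\mathbb P[\chi^2(r)>2y]\,dy\le C(1+H^{r/2})\le C\lambda^r.$$
The last two displays contradict each other for large $\lambda$. ∎

**Proof of Theorem 3.2: sufficiency.** It is enough to prove convergence along a further subsequence of any given subsequence. By Theorem 3.1 we may suppose that $kh^p=nh^{2p}\to\infty$, so that $s\ge p$. If $s=\infty$, replace it by a finite $s>p$ with $nh^{p+s}\to0$. Here $S_n=\sum_iw_i^2$, and by Lemma 3.2 we must show that $\max_iw_i^2/S_n\to0$ in probability.

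We define an integer $m<s$ and a number $t\le s$. If $s=p$, put $m=p-1$ and $t=p$. If $s>p$, condition $(B_s)$ and $kh^p\to\infty$ allow us to suppose that $kh^j$ tends to $0$ or to $\infty$ for every even $j$ with $0\le j<s$. Let $m$ be the largest such $j$ for which the limit is $\infty$, and put $t=\min(s,m+2)$. In this case $kh^t\to0$.

*Step 1: a lower bound for $S_n$.* Let $\mathcal G_n$ be a family of cubes such that $\min_{Q\in\mathcal G_n}k\pi_Q\to\infty$ and $\sup_{Q^*}\pi\le C\pi_Q$ for $Q\in\mathcal G_n$. We claim that w.h.p.
$$S_n\ge ck\sum_{Q\in\mathcal G_n}\pi_Q^{-1}.\tag{12}$$
Call $Q$ good if $N(Q)\ge ck$, $L(Q)\ge ck\pi_Q$ and $L(Q^*)\le Ck\pi_Q$. With suitable constants, Chebyshev's inequality shows that $Q$ is good w.h.p., uniformly over $\mathcal G_n$. By Markov's inequality, the good cubes w.h.p. carry at least half of the sum in (12). By (5), each good cube contributes at least $ck/\pi_Q$ to $S_n$. This proves the claim.

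*Step 2: at every point of $\Upsilon$, some derivative of $\pi$ of order at most $m$ is nonzero.* The derivative of order zero is $\pi$ itself. Let $x_Q$ be the centre of $Q$. For bounded $u$, Taylor's formula gives $\pi(x_Q+hu)=P_Q(u)+O(h^s)$, with $P_Q$ a polynomial of degree at most $\lceil s\rceil-1$. By compactness, its largest coefficient in absolute value, $\|P_Q\|$, is at least $ch^m$. Since $m<s$, the equivalence of norms on polynomials gives
$$\pi_Q\ge c\|P_Q\|\ge ch^m,\qquad \sup_{Q^*}\pi\le C\|P_Q\|\le C\pi_Q.$$
As $kh^m\to\infty$, inequality (12) applies to the family of all cubes. By (6),
$$\mathbb E\max_iw_i^4\le Ck\sum_Q\pi_Q^{-3}\le\frac{C}{kh^m}\Big(k\sum_Q\pi_Q^{-1}\Big)^2.$$
Hence $\max_iw_i^2/S_n\to0$ in probability.

*Step 3: all derivatives of order at most $m$ vanish at some $x_0\in\Upsilon$.* We first show that
$$\pi(x)\le C\|x-x_0\|^t.\tag{13}$$
If $s\le m+1$, this is Taylor's formula. Otherwise $m$ is even. The Taylor term of odd degree $m+1$ then vanishes, because $\pi\ge0$ on $\mathbb R^p$, and (13) follows again.

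Next we show that for every small $v>0$ there is $y\in\Upsilon$ with
$$v/2\le\pi\le2v\quad\text{on }B(y,cv^{1/t}).\tag{14}$$
Let $y$ be a point of $\Upsilon\cap\{\pi\ge v\}$ nearest to $x_0$, and put $R=\|y-x_0\|$. Then $\pi(y)=v$, and $R\ge cv^{1/t}$ by (13). We have $\pi\le v$ on the convex set $\Upsilon\cap\bar B(x_0,R)$, which contains $y$ and a ball of radius $cR$. Contract this ball towards $y$. We obtain a ball of radius $cv^{1/t}$, within distance $Cv^{1/t}$ of $y$, on which $0\le\pi\le v$.

Since $\pi\in\Pi_t$, we can write $v^{-1}\pi(y+v^{1/t}u)=P(u)+O(\|u\|^t)$, where $P$ is a polynomial of degree less than $t$ with $P(0)=1$. The bound on the contracted ball shows that the coefficients of $P$ are bounded uniformly in $v$. This proves (14).

Suppose that $v\to0$, $kv\to\infty$ and $v^{1/t}/h\to\infty$. The ball in (14) then contains $Q^*$ for at least $cv^{p/t}h^{-p}$ cubes $Q$. These cubes satisfy the conditions of Step 1, and their contribution to the right side of (12) is at least
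$$cn\,v^{p/t-1}.\tag{15}$$

If $s>p$, put $T=(kh^t)^{-p/t}\to\infty$ and $v=T/k=k^{-p/t}/(kh^p)$. The three conditions on $v$ hold, and (15) equals $ck^2T^{p/t}$.

If $s=p$, use all levels $v=5^{-j}$ in $[h^{p/2},h^{p/4}]$. The three conditions hold uniformly over these levels, and the corresponding families of cubes are disjoint. Each level contributes at least $cn$. So w.h.p. $S_n\ge cn\log(1/h)\ge cn\log n$, where the last inequality uses $(B_p)$. Condition $(B_p)$ also says that $k^2=o(n\log n)$.

In both cases $S_n/k^2\to\infty$ in probability. By (8), $\max_iw_i\le Ck$ w.h.p., which completes the proof of sufficiency. ∎

**Proof of Theorem 3.2: necessity.** Choose an interior point $x_0$ with $\dot f(x_0)\neq0$, and translate it to the origin. Whenever $(B_s)$ fails, we construct $\pi\in\Pi_s$, vanishing in $\Upsilon$ only at $0$, to which Lemma 3.3 applies.

Let $\psi:\mathbb R^p\to[0,1]$ be smooth, equal to one on $B(5e,2)$ and supported in $B(5e,3)$. Let $\zeta\ge0$ be smooth, compactly supported, and equal to a positive constant on $\Upsilon$. We take $\zeta$ small enough that the functions below are at most one. Along a subsequence $(n_j)$, write $h_j$ and $k_j$ for $h$ and $k$.

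*Case 1: $kh^m$ has a limit point in $(0,\infty)$, for an even $m>p$.* Take $\pi(x)=\zeta(x)\|x\|^m$, which is in $\Pi_\infty$. Along a suitable subsequence, $kh^p\to\infty$ and the first part of (2) holds. The second part holds because $m>p$ gives $\int(1+ck\|x\|^m)^{-1}dx\le Ck^{-p/m}\le Ch^p$.

*Case 2: $s<\infty$ and the growth condition in $(B_s)$ fails.* If $s=0$, replace it by any number in $(0,p)$. Along a subsequence we have $kh^p\to\infty$ if $s<p$, $kh^p\ge c\log n$ if $s=p$, and $kh^s\ge c$ if $s>p$. In all three situations,
$$kh^p\to\infty,\qquad kh^s\ge c,\qquad \int_{\Upsilon\cap\{\|x\|>h\}}\|x\|^{-s}dx\le Ckh^p.\tag{16}$$
Choose $n_j$ inductively from this subsequence with $h_{j+1}<h_j/4$. Put
$$\tau_j=\min\Big(1,\frac1{k_jh_j^s}\Big),\qquad \pi(x)=\zeta(x)\|x\|^s\Big[1-\sum_j(1-\tau_j)\psi(x/h_j)\Big].$$
The terms of the sum have disjoint supports, contained in $\{2h_j\le\|x\|\le8h_j\}$. Therefore $|\partial^\alpha\pi(x)|\le C_\alpha\|x\|^{s-|\alpha|}$ for $x\ne0$. This implies $\pi\in\Pi_s$: compare derivatives at $x$ and $y$ by the mean value theorem if $\|x-y\|\le\|x\|/2$, and by their sizes otherwise.

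The first part of (2) holds at $n_j$ by the choice of $\tau_j$. Let $A_j$ be the integral of $1/\pi$ over the part of $\Upsilon$ covered by the supports of the first $j-1$ terms. It is finite and is fixed before $n_j$ is chosen, so we may require $k_jh_j^p\ge A_j$. All later supports lie in $\{\|x\|\le8h_j\}$. By (16),
$$\int_\Upsilon\frac{dx}{1+k_j\pi(x)}\le Ch_j^p+\frac{A_j}{k_j}+\frac C{k_j}\int_{\Upsilon\cap\{\|x\|>h_j\}}\|x\|^{-s}dx\le Ch_j^p.$$

*Case 3: $s=\infty$ and $nh^t$ tends to zero for no $t$.* Then $kh^t$ is unbounded for every $t$. Choose $n_j$ such that
$$h_1\le1/4,\qquad k_jh_j^{j+p}\ge1,\qquad h_{j+1}\le\min(h_j/4,\,1/k_j).$$
Let $\omega:\mathbb R^p\to[0,1]$ be smooth, zero for $\|u\|\le8$ and one for $\|u\|\ge9$. Put
$$\pi(x)=\sum_j\big[h_j^j\,\omega(x/h_j)+k_j^{-1}\psi(x/h_j)\big].$$
The $j$th term is at most $2h_j^j$, and its derivatives of order $a$ are at most $C_ah_j^{j-a}$. So $\pi\in\Pi_\infty$, and $\pi$ vanishes only at $0$.

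On $B(5h_je,2h_j)$ the terms of index less than $j$ vanish, and $1\le k_j\pi\le4$. For $\|x\|\ge9h_j$ we have $k_j\pi(x)\ge k_jh_j^j\ge h_j^{-p}$. Thus (2) holds, and $k_jh_j^p\to\infty$.

These cases cover every failure of $(B_s)$. In each of them, Lemma 3.3 applies to both statistics. ∎

**Proof of Theorem 3.3.** Part (i) follows from Theorems 3.1 and 3.2.

*(ii)* Take open balls $U_j$ shrinking to the origin, such that the closures of the $2U_j$ are disjoint subsets of $\Upsilon\setminus\{0\}$. Every closed set is the zero set of a smooth nonnegative function with bounded derivatives. So there are such functions $\phi$ and $\pi_0$, both at most $1/2$, with
$$\{\phi>0\}=\bigcup_jU_j,\qquad \{\pi_0=0\}=\{0\}\cup\bigcup_j\bar U_j.$$
Let $\psi_j$ be a smooth cutoff equal to one on $\bar U_j$ and supported in $2U_j$. Put
$$\pi=\pi_0+\sum_j\tau_j\psi_j,\qquad \tau_j=\frac{\log4}{n_j\,\mathbb P[X\in U_j]}.$$

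Choose compact sets $U_j'\subset U_j$ with $\mathbb P[X\in U_j'\mid X\in U_j]\to1$, and put $\kappa_j=k_j\min_{U_j'}\phi$. Let $\mu_j>0$ be the infimum of $\pi$ on $\bigcup_{a<j}2U_a$, with $\mu_1=1$. It is fixed before $n_j$ is chosen. Since $k^2/n$ is unbounded, we can choose $n_j\ge2^jn_{j-1}$ so that:

- $\tau_j\psi_j$ and its derivatives up to order $j$ are bounded by $2^{-j-1}$;
- $h_j$ is less than the distance from $U_j'$ to $\partial U_j$, and less than the radii of $U_1,\dots,U_{j-1}$;
- $\kappa_j^2\ge j^2n_j/\mu_j$.

The first condition gives $\pi\in\Pi_\infty$.

Let $n=n_j$, and let $J$ be the set of complete cases in $U_j$. Its size converges in law to a Poisson variable with mean $\log4$. W.h.p., all these cases lie in $U_j'$, and no complete case lies in a later ball. By (8) and (10), for $i\in J$,
$$z_i=w_i\phi(X_i)(\varepsilon_i+o_{\mathbb P}(1)),\qquad w_i\phi(X_i)\ge c\kappa_j/|J|\quad\text{w.h.p.}$$
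By (6), the sum of $w_i^2$ over the earlier balls has mean at most $Cn/\mu_j$. Together with (9) and (10), this gives
$$\sum_{i\notin J}z_i=O_{\mathbb P}(\kappa_j/j),\qquad \sum_{i\notin J}z_i^2=O_{\mathbb P}(\kappa_j^2/j^2).$$

Consider the event that $J$ is nonempty and all its errors have the same sign. Its probability tends to $2(4^{-1/2}-4^{-1})=1/2$. On this event, apply (3) with $\lambda=\pm\sqrt j/\kappa_j$, taking the common sign. The indices outside $J$ contribute $o_{\mathbb P}(1)$ to $\sum_i\log(1+\lambda z_i)$. The contribution of $J$ tends to infinity in probability. Hence $\limsup_j\mathbb P[\hat l_{n_j}(\beta^0)\le x]\le1/2$ for every $x$. ∎

**Proof of Proposition 3.1.** Work along a subsequence on which $k$ is bounded. Choose a unit vector $u$ with $v=\mathbb E[u^\top b(X)\,\dot f(X)]\ne0$. This is possible by (A3) for the parameter, and by assumption for the mean. By (6), $\mathbb Ew_1+\mathbb Ew_1^2\le C\tau$, where $C$ does not depend on $\tau$.

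Put $y_i=u^\top z_i$. By (9),
$$\frac1{\sqrt n}\sum_iy_i=\big(v+O_{\mathbb P}(\tau)\big)^\top\sqrt n(\hat\beta-\beta^0)+O_{\mathbb P}(1),\qquad \frac1n\sum_iy_i^2=O_{\mathbb P}(1),$$
where the bounds are uniform in $\tau$ after letting $n\to\infty$. By (1), $\sqrt{n\tau}(\hat\beta-\beta^0)$ has a nondegenerate normal limit that does not depend on $\tau$. So the ratio $Z_n=|\sum_iy_i|/(\sum_iy_i^2)^{1/2}$ tends to infinity in probability when first $n\to\infty$ and then $\tau\to0$.

Apply (3) with $\lambda=\pm u/(2(\sum_iy_i^2)^{1/2})$, and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives $l\ge Z_n-1/2$, and the result follows. ∎
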